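\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Short Convergence Proof for the Computation of Equilibria\\ of Set-Valued Lur'e Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, we give one short proof of the two convergence theorems of Khanh and Le on the computation of equilibria of passive set-valued Lur'e systems in Hilbert spaces. Minty's theorem is the only result on monotone operators that we use without proof. The argument also removes two hypotheses from their theorem on general passive systems. An application to quasi-variational inequalities is included.
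\end{abstract}

\section{Introduction}\label{intro}
Circuits with diodes, relay systems and mechanical systems with friction are often modelled by closing a feedback loop with a maximal monotone operator (see, e.g., \cite{BT,CS}). The result is a set-valued Lur'e dynamical system
\[
(\mathcal L)\qquad \dot x=-f(x)+B\lambda,\qquad y=Cx+D\lambda,\qquad \lambda\in-\cF(y).
\]
Throughout, $H_1,H_2$ are real Hilbert spaces, $f:H_1\to H_1$ is Lipschitz continuous, $B:H_2\to H_1$, $C:H_1\to H_2$ and $D:H_2\to H_2$ are bounded linear operators, and $\cF:H_2\rightrightarrows H_2$. In terms of $u=-\lambda$, a point $x$ is an equilibrium of $(\mathcal L)$ if, for some $u\in H_2$,
\begin{equation}\label{pair}
0=f(x)+Bu,\qquad 0\in Du-Cx+\cF^{-1}(u).
\end{equation}
Eliminating $u$, one obtains the inclusion
\begin{equation}\label{main}
0\in f(x)+B(\cF^{-1}+D)^{-1}Cx.
\end{equation}

Khanh and Le \cite{KL} solve (\ref{main}) when the system is passive with respect to an operator $P$. Their main theorem \cite[Theorem 4]{KL} states that Tseng's algorithm converges weakly to an equilibrium if $PB=C^T$. Its extension \cite[Theorem 9]{KL} treats general passive systems by the proximal point algorithm. Besides the convergence results of \cite{Tseng,Rockafellar}, both proofs quote the composition theorem \cite{Pennanen}, which ensures that $G:=C^T(\cF^{-1}+D)^{-1}C$ is maximal monotone. This is where the difficulty lies. The composition theorem is usually deduced from a sum theorem for two set-valued operators, or from Fitzpatrick functions and Fenchel duality (see, e.g., \cite{BGW,Voisei}). The extension needs four further lemmas \cite[Lemmas 5--8]{KL}, which present the operator of the system as a Lipschitz perturbation of $G$ under two additional hypotheses.

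We work with (\ref{pair}) and eliminate $u$ only at the end. Once the first equation is multiplied by $P$, passivity says exactly that the single-valued part of (\ref{pair}) is monotone in $(x,u)$. One estimate then gives maximal monotonicity for all passive systems at once, $G$ being a special case (Lemma \ref{max}). It replaces both the composition theorem and the four lemmas. A second estimate gives the convergence of both algorithms (Lemma \ref{conv}). The statements in \cite{KL} leave implicit that an equilibrium exists and that the step in Tseng's algorithm is small enough. We state these conditions, since the conclusions are false without them (Example \ref{ex1}).

The ingredients have the following sources. Maximal monotonicity of passive Lur'e operators was established by Camlibel and Schumacher \cite{CS} for finite-dimensional linear systems, and was studied in reflexive spaces by Adly, Hantoute and Le \cite{AHL}. Passing to the pair $(x,u)$ is standard in monotone duality and primal-dual splitting \cite{BC,CP,Pennanen}. Camlibel and van der Schaft \cite{CvdS} also eliminate internal variables from a monotone relation on a product space, in finite dimensions and by means of the composition theorem. Bounding regularized solutions through the uniform boundedness principle is an idea of Brezis and Haraux \cite{BH}; see \cite{ART} for the related sum theorem under a closed subspace condition. Lemma \ref{conv} is due to Tseng \cite{Tseng}, and its proof ends with Opial's argument \cite{Opial}. Our contribution is the direct proof of Lemma \ref{max} and the resulting common proof of the two theorems.

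Section \ref{sec2} collects the definitions and two elementary facts. Section \ref{sec3} contains the proof. An application is given in Section \ref{sec4}, examples concerning the hypotheses in Section \ref{sec5}, and conclusions in Section \ref{sec6}.

\section{Notation and preliminaries}\label{sec2}
Let $H$ be a real Hilbert space. Products of Hilbert spaces carry the sum of the inner products, and $C^T$ is the adjoint of $C$. For a set $R\subset H$, the condition $0\in\ri(R)$ means that $R$ is a neighborhood of $0$ in the closed linear span of $R$. In that case, this span equals $\bigcup_{t>0}tR$.

An operator $A:H\rightrightarrows H$ is monotone if $\langle a-b,x-y\rangle\ge0$ whenever $a\in A(x)$ and $b\in A(y)$. It is maximal monotone if, in addition, it has no proper monotone extension; then $A^{-1}$ and $tA$, $t>0$, are maximal monotone too. We write $\dom(A)$ and $\rge(A)$ for the domain and range, and $J_A:=(I+A)^{-1}$ for the resolvent. We shall use Minty's theorem \cite{Minty}.

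\begin{proposition}\label{minty}
A monotone operator $A:H\rightrightarrows H$ is maximal monotone if and only if $\rge(I+A)=H$. In that case, $J_{tA}$ is everywhere defined, single-valued and non-expansive for every $t>0$.
\end{proposition}

The next two facts are classical (see, e.g., \cite{Brezis}).

\begin{proposition}\label{facts}
Let $A:H\rightrightarrows H$ be maximal monotone.
\begin{itemize}
\item[(a)] If $a_k\in A(x_k)$, $x_k\to x$ weakly and $a_k\to0$ strongly, then $0\in A(x)$.
\item[(b)] If $g:H\to H$ is monotone and $L$-Lipschitz continuous, then $A+g$ is maximal monotone.
\end{itemize}
\end{proposition}
\begin{proof}
(a) For every $y$ and $b\in A(y)$, we have $\langle -b,x-y\rangle=\lim_k\langle a_k-b,x_k-y\rangle\ge0$. Maximality gives $0\in A(x)$.

(b) For $z\in H$ and $t\in(0,1)$, the inclusion $z\in x+g(x)+A(x)$ is equivalent to
\[
x=J_{tA}\big((1-t)x-tg(x)+tz\big).
\]
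As $g$ is monotone, the right-hand side is Lipschitz in $x$ with constant $\sqrt{(1-t)^2+t^2L^2}$. For small $t$ it is a contraction, so it has a fixed point, and Proposition \ref{minty} applies.
\end{proof}

\begin{definition}[\cite{KL}]
Let $P:H_1\to H_1$ be bounded, linear, symmetric and positive definite. The system $(f,B,C,D)$ is \emph{$P$-passive} if, for all $x,x'\in H_1$ and $u,u'\in H_2$,
\begin{equation}\label{passive}
\langle Pf(x)-Pf(x'),x-x'\rangle+\langle(PB-C^T)(u-u'),x-x'\rangle+\langle D(u-u'),u-u'\rangle\ge0.
\end{equation}
\end{definition}

\section{Main results}\label{sec3}
The assumptions below are those of \cite[Theorem 4]{KL}, with the same numbering.

\medskip
\noindent\textbf{Assumption 1:} There is a bounded, linear, symmetric, positive definite operator $P$ such that $PB=C^T$ and $Pf$ is monotone. The operator $D$ is monotone.

\medskip
\noindent\textbf{Assumption 2:} $\cF$ is maximal monotone.

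\medskip
\noindent\textbf{Assumption 3:} $0\in\ri\big(\rge(C)-\rge(\cF^{-1}+D)\big)$.

\medskip
\noindent Since $P$ is injective, the equilibria of $(\mathcal L)$ are the zeros of
\[
\cH:=Pf+PB(\cF^{-1}+D)^{-1}C.
\]
On $H_1\times H_2$, we define
\begin{equation}\label{lift}
S(x,u):=\big(Pf(x)+PBu,\;Du-Cx\big),\qquad N(x,u):=\{0\}\times\cF^{-1}(u),\qquad M:=S+N,
\end{equation}
so that
\begin{equation}\label{link}
a\in\cH(x)\iff(a,0)\in M(x,u)\ \text{ for some }u\in H_2.
\end{equation}

\begin{lemma}\label{max}
If $(f,B,C,D)$ is $P$-passive and Assumptions 2, 3 hold, then $\cH$ is maximal monotone.
\end{lemma}
\begin{proof}
The left-hand side of (\ref{passive}) equals $\langle S(x,u)-S(x',u'),(x,u)-(x',u')\rangle$. Thus the Lipschitz mapping $S$ is monotone. The operator $N$ is maximal monotone, because it is monotone and $I+N$ is onto. Hence $M$ is monotone, and so is $\cH$ by (\ref{link}).

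Fix $z\in H_1$ and let $T(x,u):=M(x,u)+(x-z,0)$. If $(x,u)$ is a zero of $T$, then $z\in x+\cH(x)$ by (\ref{link}). By Minty's theorem, it therefore suffices to find a zero of $T$. Proposition \ref{facts}(b) shows that $T$ is maximal monotone. For $k=1,2,\dots$, put $w_k=(x_k,u_k):=J_{kT}(0)$, that is,
\begin{equation}\label{reg}
-\tfrac1k w_k\in T(w_k).
\end{equation}
We claim that $(w_k)$ is bounded.

The second components of the points of $\rge(T)$ form the set $R:=\rge(\cF^{-1}+D)-\rge(C)$. By Assumption 3, $V:=\bigcup_{t>0}tR$ is a closed subspace, and (\ref{reg}) gives $w_k\in H_1\times V$. Let $(c,b)\in H_1\times R$, and choose $w=(x,u)$ and $a$ with $(a,b)\in T(w)$. Since $M$ is monotone,
\[
\big\langle-\tfrac1k w_k-(a,b),\,w_k-w\big\rangle\ge\|x_k-x\|^2.
\]
Rearranging, and using the inequality $\langle p,q\rangle-\|q\|^2\le\frac14\|p\|^2$ twice, we get
\begin{equation}\label{key}
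\begin{aligned}
\langle(c,b),w_k-w\rangle&\le\tfrac1k\big(\langle w,w_k\rangle-\|w_k\|^2\big)+\langle c-a,x_k-x\rangle-\|x_k-x\|^2\\
&\le\tfrac14\|w\|^2+\tfrac14\|c-a\|^2.
\end{aligned}
\end{equation}
So $\sup_k\langle v,w_k\rangle<\infty$ for all $v\in H_1\times R$ and, by scaling, for all $v\in H_1\times V$. The uniform boundedness principle in the Hilbert space $H_1\times V$ proves the claim.

Consequently, $w_k/k\to0$ and a subsequence of $(w_k)$ converges weakly. By (\ref{reg}) and Proposition \ref{facts}(a), its limit is a zero of $T$.
\end{proof}

The following lemma \cite{Tseng} serves for both algorithms. We include its proof.

\begin{lemma}\label{conv}
Let $A:H\rightrightarrows H$ be maximal monotone, let $g:H\to H$ be monotone and $L$-Lipschitz continuous with $L\ge0$, and suppose that $A+g$ has a zero. If $\gamma>0$, $\gamma L<1$ and $x_0\in H$, then the sequence $(x_n)$ defined by
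\[
y_n=J_{\gamma A}\big(x_n-\gamma g(x_n)\big),\qquad x_{n+1}=y_n-\gamma\big(g(y_n)-g(x_n)\big)
\]
converges weakly to a zero of $A+g$.
\end{lemma}
\begin{proof}
By construction,
\begin{equation}\label{step}
x_n-x_{n+1}\in\gamma(A+g)(y_n),\qquad\|x_{n+1}-y_n\|\le\gamma L\|x_n-y_n\|.
\end{equation}
For every zero $p$ of $A+g$, monotonicity yields
\begin{align*}
0\le2\langle x_n-x_{n+1},y_n-p\rangle&=\|x_n-p\|^2-\|x_{n+1}-p\|^2-\|x_n-y_n\|^2+\|x_{n+1}-y_n\|^2\\
&\le\|x_n-p\|^2-\|x_{n+1}-p\|^2-(1-\gamma^2L^2)\|x_n-y_n\|^2.
\end{align*}
Thus $\|x_n-p\|$ converges, $x_n-y_n\to0$ and $x_n-x_{n+1}\to0$. By (\ref{step}) and Proposition \ref{facts}, every weak subsequential limit of the bounded sequence $(x_n)$ is a zero of $A+g$. If $p,q$ are two such limits, then $\|x_n-q\|^2-\|x_n-p\|^2$ converges, and hence so does $\langle x_n,p-q\rangle$. This gives $\langle p,p-q\rangle=\langle q,p-q\rangle$, i.e., $p=q$.
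\end{proof}

Recall that $G=C^T(\cF^{-1}+D)^{-1}C$. The algorithms of \cite{KL} start from any $x_0\in H_1$ and use a step $\gamma>0$.

\medskip
\noindent\textbf{Algorithm 1:} $\quad y_n=J_{\gamma G}\big(x_n-\gamma Pf(x_n)\big),\qquad x_{n+1}=y_n-\gamma\big(Pf(y_n)-Pf(x_n)\big)$.

\medskip
\noindent\textbf{Algorithm 2:} $\quad x_{n+1}=J_{\gamma\cH}(x_n)$.

\begin{theorem}\label{mthe}
Suppose that Assumptions 2, 3 hold and that $(\mathcal L)$ has an equilibrium.
\begin{itemize}
\item[(i)] If Assumption 1 holds and $\gamma L<1$, where $L$ is a Lipschitz constant of $Pf$, then Algorithm 1 is well defined and $(x_n)$ converges weakly to an equilibrium of $(\mathcal L)$.
\item[(ii)] If $(f,B,C,D)$ is $P$-passive, then the same is true of Algorithm 2, for every $\gamma>0$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Since $D$ is monotone, the system $(0,C^T,C,D)$ is $I$-passive. Lemma \ref{max}, applied to this system, shows that $G$ is maximal monotone. Since $G+Pf=\cH$, the result follows from Lemma \ref{conv} with $A=G$ and $g=Pf$.

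(ii) By Lemma \ref{max}, we can apply Lemma \ref{conv} with $A=\cH$, $g=0$ and $L=0$.
\end{proof}

\begin{remark}\label{extra}
Part (i) is \cite[Theorem 4]{KL}. Part (ii) contains \cite[Theorem 9]{KL}, which takes $\gamma$ small and has two more hypotheses. The first is that $D$ is coercive on $\rge(D+D^T)$. The second, Assumption 4 of \cite{KL}, is that one translate of $\rge(D+D^T)$ meets every nonempty set $(\cF^{-1}+D)^{-1}Cx$. Note also that our proof uses no property of the bounded linear operator $P$ other than (\ref{passive}) and injectivity, together with $PB=C^T$ in part (i).
\end{remark}

\begin{remark}
For $f=0$, $D=0$, $B=C^T$ and $P=I$, Lemma \ref{max} says that $C^T\cF C$ is maximal monotone whenever $0\in\ri(\rge(C)-\dom(\cF))$. This is the composition theorem quoted in \cite{KL}. So the estimate (\ref{key}) proves that theorem along the way, and general passive systems require no additional work.
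\end{remark}

\section{Applications to quasi-variational inequalities}\label{sec4}
The concluding section of \cite{KL} asks for a convergent method that avoids resolvents of composite operators. One is obtained by applying Lemma \ref{conv} directly to (\ref{lift}). For $PB=C^T$, it is an instance of the primal-dual method of Combettes and Pesquet \cite{CP}.

\begin{corollary}\label{pd}
Suppose that $(f,B,C,D)$ is $P$-passive, Assumption 2 holds and $(\mathcal L)$ has an equilibrium. Let $L_S$ be a Lipschitz constant of $S$, let $\gamma>0$ satisfy $\gamma L_S<1$, and put $Q(x,u):=\big(x,\,u-\gamma J_{\cF/\gamma}(u/\gamma)\big)$. For $w_0\in H_1\times H_2$, define
\[
v_n=Q\big(w_n-\gamma S(w_n)\big),\qquad w_{n+1}=v_n-\gamma\big(S(v_n)-S(w_n)\big).
\]
Then $(w_n)$ converges weakly to a solution $(x,u)$ of (\ref{pair}).
\end{corollary}
\begin{proof}
If $p=J_{\cF/\gamma}(u/\gamma)$, then $p\in\cF^{-1}(u-\gamma p)$, so $Q=J_{\gamma N}$. The zeros of $N+S$ are the solutions of (\ref{pair}). By the first paragraph of the proof of Lemma \ref{max}, which does not use Assumption 3, we can apply Lemma \ref{conv} with $A=N$ and $g=S$.
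\end{proof}

In particular, let $H_1=H_2$ and $B=C=P=I$, let $f$ and $D$ be monotone, and let $\cF$ be the normal cone operator $N_\Omega$ of a nonempty closed convex set $\Omega$. Then (\ref{pair}) means that $u=-f(x)$ and
\[
0\in f(x)+N_{K(x)}(x),\qquad K(x):=\Omega-Df(x).
\]
This is the quasi-variational inequality studied in \cite{KL}. Whenever it has a solution, Corollary \ref{pd} approximates one with a single projection onto $\Omega$ per iteration.

\section{Examples}\label{sec5}
The first two examples show that the conditions we have made explicit are also needed in \cite{KL}.

\begin{example}\label{ex1}
Let $H_1=H_2=\R$, $B=C=P=1$, $D=0$ and $\cF\equiv\{0\}$, so that $G=0$. Assumptions 1--3 and the two hypotheses in Remark \ref{extra} hold for every monotone Lipschitz $f$. If $f\equiv1$, there is no equilibrium and both algorithms give $x_n=x_0-n\gamma$. If $f(x)=x$, then $L=1$, the only equilibrium is $0$, and Algorithm 1 reads
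\[
x_{n+1}=(1-\gamma+\gamma^2)x_n.
\]
For $x_0\ne0$, this sequence tends to $0$ exactly when $\gamma L<1$. Finally, keep $f(x)=x$ but take $P=C=0$. Then (\ref{passive}) and Assumptions 2, 3 hold, while Algorithm 2 stays at $x_0$. So a merely positive semidefinite $P$ is not enough.
\end{example}

\begin{example}
The relative interior in Assumption 3 must refer to the closed span. Let $H_1=H_2=\ell^2$, $f=0$, $D=0$, $P=I$, $B=C=\diag(1,\frac12,\frac13,\dots)$ and $\cF=N_{\{0\}}$. The origin is an equilibrium, and the set in Assumption 3 is the non-closed subspace $\rge(C)$. The operator $\cH=G$ has domain $\{0\}$, and $G(0)=\rge(C)$. Neither algorithm is defined for $x_0\notin\rge(C)$.
\end{example}

The last example is covered by Theorem \ref{mthe} but by neither theorem of \cite{KL}.

\begin{example}
Let $H_1=H_2=\R^2$, $f=C=P=I$, $B=\diag(1,0)$ and $D=\diag(0,1)$, and let $\cF$ be the subdifferential of $|y_1|+|y_2|$. With $\xi=x-x'$ and $\eta=u-u'$, inequality (\ref{passive}) becomes $\|\xi\|^2-\xi_2\eta_2+\eta_2^2\ge0$, which is true. Assumptions 2, 3 hold and $0$ is an equilibrium, so Theorem \ref{mthe}(ii) applies. Since $B$ is singular, no $P$ satisfies $PB=C^T$. For $x=(\pm1,0)$, we have $(\cF^{-1}+D)^{-1}Cx=\{(\pm1,0)\}$. No translate of $\rge(D+D^T)=\{0\}\times\R$ meets both sets, so Assumption 4 of \cite{KL} fails.
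\end{example}

\section{Conclusions}\label{sec6}
We have derived both convergence theorems of \cite{KL} from Minty's theorem and basic Hilbert space theory. Keeping the feedback variable turns passivity into monotonicity, and Assumption 3 enters only once, to bound the regularized solutions (\ref{reg}). The proof needs no composition theorem, no convex duality and no analysis of the kernel or range of $D+D^T$.

\end{document}
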